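# Horizontal Contraction and Manifold Attractivity in Immersion and Invariance: Counterexamples and Sharp Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines when horizontal contraction makes the manifold of an immersion and invariance design attractive, for smooth systems on $\mathbb R^n$. If each trajectory is bounded, attractivity follows when the target is scalar, or when the metric is built from the Jacobian of the map defining the manifold. For general metrics it fails for every target of dimension at least two with bounded trajectories. In particular, the stabilisation theorem of Wang, Forni, Ortega and Su is false as stated, even for a linear stable target. We prove that its global stability conclusion does hold if trajectories are bounded uniformly over compact sets of initial conditions. Under this stronger assumption, a planar target guarantees attractivity if and only if it has no annulus of periodic orbits. A polynomial system with a harmonic oscillator as target illustrates the obstruction.

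## I. Introduction

In immersion and invariance (I&I) [3], feedback is used to create an invariant manifold carrying a prescribed target dynamics, and to make this manifold attractive. Wang, Forni, Ortega and Su [1] proposed to certify attractivity by horizontal contraction [4]; see also the journal paper [2]. Their certificate is a degenerate metric $R^\top PR$. The matrix $R$ must agree with the Jacobian of the off-the-manifold coordinate only on the manifold, and its freedom elsewhere is presented as the source of the method's generality.

The attractivity argument of [1] does not use stability of the target. This suggests that it extends to other targets, and the work on orbital I&I [5, Remark 3] does offer contraction as a substitute for the attractivity assumption. The relations of horizontal contraction with partial contraction and $k$-contraction are studied in [6]. We know of no earlier counterexample to the attractivity claim, and of no description of the targets for which it holds.

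We show that the answer depends on the kind of boundedness assumed.

- With boundedness of each trajectory, which is the hypothesis stated in [1], the claim holds for scalar targets and for no others.
- With uniform boundedness, it holds for globally stable equilibria in every dimension. For planar targets it holds exactly when there is no annulus of periodic orbits.

Thus the Andronov–Hopf oscillator is an admissible target under uniform boundedness, while the harmonic oscillator is not. Both are used as targets in [5].

Several of our tools are classical. Evaluating the metric on the vector field goes back to Krasovskii [7], and one step in the scalar case is Borg's argument [8]. That a vanishing input can change the limiting behaviour of a planar system is known from Thieme's examples [9]. The oscillator constructions use contact Hamiltonians [10].

Section II recalls the procedure of [1]. Section III states the main results, and Section IV applies them to oscillators. Section V concludes. The longer proofs are in the appendices.

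**Notation.** All mappings are $C^\infty$, and $\nabla$ denotes the Jacobian. The flow is $\psi_t$, and $\Omega(x)$ is the positive limit set of $x$. Row vectors are identified with one-forms, so that $L_FR=\dot R+R\nabla F$, where the dot is the derivative along $F$. GAS means globally asymptotically stable.

## II. The I&I Horizontal Contraction Conditions

Consider a closed-loop system and a target,
$$\dot x=F(x):=f(x)+g(x)\beta(x),\qquad \dot\xi=\alpha(\xi),$$
with $x\in\mathbb R^n$, $\xi\in\mathbb R^p$ and $1\le p<n$. We call $F$ a *contracting extension* of $\alpha$ if the following conditions hold.

**(H1)** *(Invariant manifold)* There are an embedding $\iota:\mathbb R^p\to\mathbb R^n$ and a map $\phi:\mathbb R^n\to\mathbb R^{n-p}$ such that
$$F\circ\iota=\nabla\iota\,\alpha,\qquad \mathcal M:=\iota(\mathbb R^p)=\phi^{-1}(0).$$

**(H2)** *(Matching)* There is a matrix $R(x)\in\mathbb R^{(n-p)\times n}$, of full rank everywhere, with $R=\nabla\phi$ on $\mathcal M$.

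**(H3)** *(Horizontal contraction)* There are $P(x)=P(x)^\top>0$ and $\rho(x)>0$ such that $V=\delta x^\top R^\top PR\,\delta x$ satisfies $\dot V\le-\rho V$ along
$$\dot x=F(x),\qquad \dot{\delta x}=\nabla F(x)\,\delta x.$$

A system has *bounded trajectories* if each forward trajectory is bounded. It is *uniformly bounded* if $\bigcup_{t\ge0}\psi_t(K)$ is bounded for every compact $K$. We call $\mathcal M$ *attractive* if $\operatorname{dist}(\psi_t(x),\mathcal M)\to0$ for all $x$.

Proposition 2 of [1] asserts that if a contracting extension has bounded trajectories and $\xi_*$ is GAS for the target, then $\iota(\xi_*)$ is GAS. Part I of its proof asserts that $\mathcal M$ is attractive, without using stability of the target.

**Remark 1.** The map $\iota$ is called $\pi$ in [1], and we have made explicit that it is an embedding. Every vector field is a closed loop, with $f=F$ and $\beta=0$, so our examples specify only $F$.

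## III. When the Manifold Is Attractive

**Proposition 1.** Let $n>p\ge2$, and let $\alpha$ be any vector field on $\mathbb R^p$ with bounded trajectories. Then $\alpha$ has a contracting extension on $\mathbb R^n$ such that:

1. all trajectories are bounded;
2. $R$ is the Jacobian of a map, $P=I$ and $\dot V=-2V$;
3. each trajectory starting in a certain nonempty open set stays at a positive distance from $\mathcal M$.

The proof is in Appendix A. The case $n=3$, $p=2$, $\alpha(\xi)=-\xi$ contradicts [1, Proposition 2].

The positive results rest on a conserved quantity.

**Lemma 1.** Let $F$ be a contracting extension, and put $e:=RF$.

(a) There is a smooth square matrix $A(x)$ with $L_FR=AR$. It is Hurwitz at every equilibrium.

(b) We have $\dot e=Ae$. Moreover, $e=0$ on $\mathcal M$ and on every compact invariant set.

(c) On $\mathcal M$ there is a unique smooth square matrix $H$ with $\nabla e=HR$, and
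$$\dot H=AH-HA.\tag{1}$$
Hence $\det H\circ\iota$ is a first integral of the target. It is nonzero at every equilibrium.

*Proof.* (a) We have
$$\dot V=2(R\delta x)^\top P(L_FR)\delta x+(R\delta x)^\top\dot P\,R\delta x.$$
Replace $\delta x$ by $\delta x+su$, with $u\in\ker R$. This leaves $V$ unchanged and adds $2s(R\delta x)^\top P(L_FR)u$ to $\dot V$. Since $s$ and $R\delta x$ are arbitrary, (H3) forces $(L_FR)u=0$. Thus $L_FR=AR$ with $A=(L_FR)R^\top(RR^\top)^{-1}$, and (H3) becomes
$$\dot P+PA+A^\top P\le-\rho P.$$
At an equilibrium $\dot P=0$, so $A$ is Hurwitz.

(b) By (a), $\frac{d}{dt}(R\delta x)=AR\delta x$. The vector $\delta x=F(x(t))$ solves the variational equation, so $\dot e=Ae$. On $\mathcal M$, $e=\nabla\phi\,F=0$. On a compact invariant set, $\rho\ge\lambda$ for some $\lambda>0$. The maximum of $V(x,F(x))$ over that set is therefore at most $\exp(-\lambda t)$ times itself, so it is zero.

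(c) Since $e$ vanishes on $\mathcal M$, its Jacobian annihilates $T\mathcal M=\ker R$. This defines $H$. Differentiating the identity $L_Fe=Ae$ gives $L_F(\nabla e)=A\nabla e$ on $\mathcal M$. As $\mathcal M$ is invariant, this reads
$$\dot HR+HAR=AHR,$$
which is (1). Equation (1) evolves $H$ by similarity, so $\det H$ is conserved. At an equilibrium, $\nabla e=R\nabla F=AR$, so $H=A$. ∎

**Proposition 2.** Let $F$ be a contracting extension with bounded trajectories. Then $\mathcal M$ is attractive in each of the following cases:

(a) $F$ is uniformly bounded and $\det H$ has no zero on $\mathcal M$;

(b) $R=\nabla\phi$ on all of $\mathbb R^n$;

(c) $p=1$.

In each case, if $\xi_*$ is GAS for the target, then $\iota(\xi_*)$ is GAS for $F$.

The proof is in Appendix B.

**Remark 2.** By Lemma 1, the condition on $\det H$ is automatic when the target has the following property.

> **(E)** Every nonempty level set of every smooth first integral of $\alpha$ contains an equilibrium.

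Property (E) holds if every target trajectory converges to an equilibrium. So the GAS conclusion of [1, Proposition 2] becomes true once "bounded" is replaced by "uniformly bounded".

Property (E) also holds if there is an equilibrium and every trajectory approaches one of countably many equilibria and periodic orbits. Indeed, every first integral then has countable range and is constant.

**Remark 3.** Geometrically, $\ker R$ induces an invariant linear connection on the normal bundle of $\mathcal M$. Up to sign, $H$ is the moment of the flow for this connection, in the sense of [11, Ch. 7]. We do not use this interpretation.

## IV. Application to Oscillating Targets

A planar vector field has a *period annulus* if some nonempty open set is a union of nonconstant periodic orbits.

**Proposition 3.** For a uniformly bounded vector field $\alpha$ on $\mathbb R^2$, the following statements are equivalent.

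(i) The manifold $\mathcal M$ is attractive for every uniformly bounded contracting extension of $\alpha$, in every dimension $n\ge3$.

(ii) $\alpha$ has no period annulus.

If (ii) fails, there is a uniformly bounded contracting extension on $\mathbb R^3$, with $P=1$ and $\rho=1/2$, that has an exponentially stable equilibrium outside $\mathcal M$.

The proof is in Appendix C. For the harmonic oscillator, the failure already occurs with polynomial data.

**Example 1.** Put $Q(\xi)=\xi_1^4+\xi_2^4$, and consider
$$\begin{aligned}
\dot\xi_1&=3\xi_2-z^2\big(\xi_2^3+Q(\xi)\xi_1\big),\\
\dot\xi_2&=-3\xi_1+z^2\big(\xi_1^3-Q(\xi)\xi_2\big),\\
\dot z&=-z+z^3Q(\xi),
\end{aligned}\tag{2}$$
with
$$\phi=z,\qquad R=\begin{bmatrix}2z\xi_2&-2z\xi_1&1\end{bmatrix},\qquad P=1.$$
Conditions (H1) and (H2) hold, with the harmonic oscillator on $\mathcal M=\{z=0\}$ as target. On each half-space $z\neq0$, the coordinates $v=z\xi$, $w=z^2$ turn (2) into
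$$\dot v_1=-v_1+3v_2-v_2^3,\qquad \dot v_2=-v_2-3v_1+v_1^3,\qquad \dot w=-2w+2Q(v).\tag{3}$$

*Contraction.* Let $\lambda=v_1dv_2-v_2dv_1$. From (3), $L_F\lambda=-2\lambda+\frac12dQ(v)$. Hence the form $dw-4\lambda=2zR$ satisfies $L_F(2zR)=-4zR$. Dividing by $2z$ and extending by continuity gives
$$L_FR=-\big(1+z^2Q(\xi)\big)R.$$
Thus $\dot V\le-2V$ on all of $\mathbb R^3$.

*Uniform boundedness.* First,
$$\tfrac{d}{dt}|\xi|^2=2z^2\big(\xi_1\xi_2(\xi_1^2-\xi_2^2)-Q(\xi)|\xi|^2\big)\le z^2|\xi|^4\big(\tfrac12-|\xi|^2\big).$$
Next, the radially unbounded function $W=\frac14Q(v)-\frac32|v|^2$ satisfies $\dot W=3|v|^2-Q(v)$, which is negative for large $|v|$. So $\xi$ and $v$ are bounded uniformly over compact sets of initial conditions. By (3), so is $w=z^2$.

*A sink off the manifold.* Let $m=(1+\sqrt5)/2$. Using $m^2=m+1$, one checks that
$$v=\big(\sqrt{2+m},\ \sqrt{3-m}\big),\qquad w=15$$
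is an equilibrium of (3). Its eigenvalues are $-1\pm3i$ and $-2$. Therefore an open set of solutions of (2) satisfies $z(t)\to\sqrt{15}$.

**Remark 4.** The two counterexamples correspond to two separate steps in Part I of the proof in [1].

The first step places all trajectories issuing from a curve in one compact set. This fails for the system of Proposition 1.

The second step deduces proximity to $\mathcal M$ from small horizontal length $\int\sqrt V\,ds$. In Example 1,
$$R\wedge dR=-4z\,dz\wedge d\xi_1\wedge d\xi_2,$$
so $\ker R$ is bracket generating off $\mathcal M$. By the Chow–Rashevskii theorem [12], any two points in the same open half-space are joined by a curve of zero horizontal length. The horizontal pseudo-distance to $\mathcal M$ is consequently zero everywhere, and its contraction says nothing about attractivity.

## V. Conclusions

With $R=\nabla\phi$, horizontal contraction and bounded trajectories make the manifold attractive for every target. With a general $R$, the same hypotheses suffice only for scalar targets. Uniform boundedness restores the conclusion for GAS targets, and for exactly those planar targets that have no period annulus.

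For any other target, a particular uniformly bounded design can still be certified by checking $\det H\ne0$ on $\mathcal M$. For $p\ge3$ we have shown that (E) is sufficient under uniform boundedness, but we do not claim that it is necessary.

## Appendix A. Proof of Proposition 1

We construct a cascade whose unbounded trajectories form an open set. We then attach copies of the target at infinity to receive these trajectories, and show that the enlarged state space is still Euclidean. Until the last step, $n=p+1$.

### I. A cascade with escaping trajectories

Fix a smooth $b:\mathbb R\to[0,1]$ with $b=0$ on $(-\infty,\frac12]$ and $b=1$ on $[\frac34,\infty)$. Consider the complete system
$$\begin{aligned}
\dot v_1&=z+\sin^2(\pi v_1)-b(v_1-v_2)\sin(2\pi v_1),\\
\dot v_2&=z+\sin^2(\pi v_2)-b(v_2-v_1+1)\sin(2\pi v_2),\\
\dot z&=-z.
\end{aligned}\tag{4}$$
It has the symmetry $\sigma(v_1,v_2,z)=(v_2+1,v_1,z)$, and $\sigma^2$ translates $v$ by $(1,1)$. Let $E$ be the set of points whose forward trajectory is unbounded.

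At integer values of $v_i$ we have $\dot v_i=z$, and at half-integer values $\dot v_i=z+1$. If $z\le0$, then $v_i$ cannot cross an integer upwards, and eventually it cannot cross a half-integer downwards. Hence $E\subset\{z>0\}$. If $z>0$, integers are crossed only upwards.

For a small $z_0\in(0,1/24)$, define
$$G=\{0<v_1<1,\ \ 0\le v_2<z<z_0\}.$$
We claim that *every trajectory starting in $G$ reaches $\sigma(G)$*. First note that
$$0\le v_2<z<z_0\quad\text{persists as long as } v_1\le\tfrac14.\tag{5}$$
Indeed, $b(v_2-v_1+1)=1$ there, and at $v_2=z$,
$$\tfrac d{dt}(v_2-z)=2z+\sin^2(\pi z)-\sin(2\pi z)<0.$$

For $v_2\ge0$ and $0<v_1<1$ we have $\dot v_1\ge\sin^2(\pi v_1)$. So a trajectory starting in $G$ has a first time at which $v_1\ge\frac14$. Call this time $0$ and put $\varepsilon=z(0)$. By (5), $v_2(0)<\varepsilon$. Since $\dot v_2\le z+\pi^2v_2^2$ for $0\le v_2\le\frac12$, we obtain
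$$0<v_2(t)\le3\varepsilon\qquad\text{for }0<t\le T_\varepsilon:=\frac1{9\pi^2\varepsilon}.$$

Because $\sin^2(\pi/8)>1/8$, the coordinate $v_1$ reaches $7/8$ by time $5$. For $5\le t\le T_\varepsilon$, as long as $d:=1-v_1$ is positive, we have $b(v_1-v_2)=1$, and so
$$\dot d\le-z-\sin(2\pi d)\le-z-2d.$$
Thus $\frac d{dt}(d+z)\le-2(d+z)$, which gives
$$\varepsilon\exp(-t)<d+z\le\exp(10-2t).$$
This forces $t<10+\log(1/\varepsilon)$. For small $z_0$, that bound is less than $T_\varepsilon$. Hence $v_1$ reaches $1$ while $0<v_2<1$, which proves the claim.

By symmetry, $\sigma^j(G)\subset E$ for every $j\in\mathbb Z$. In particular, $E$ is nonempty.

### II. Structure of the escaping set

Take a trajectory in $E$. Each $v_i$ is either bounded or tends to $+\infty$. If one coordinate is bounded, then at $k+\frac18$, for large integers $k$ and late times, the other has velocity
$$z+\sin^2(\pi/8)-\sin(\pi/4)<0,$$
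so it is bounded too. Hence both coordinates tend to $+\infty$.

For large $k$, let $t_k$ be the time at which $v_2=k$, and $t_k'$ the time at which $v_1=k+1$. Since $t_k<t_{k+1}$, either $t_k<t'_k$ or $t_k'<t_{k+1}$. Apply $\sigma^{-2k}$ in the first case and $\sigma^{-2k-1}$ in the second. We obtain a time at which
$$v_2=0,\qquad v_1<1,\qquad z<z_0.$$
If $v_1>0$, the trajectory immediately enters the interior of $G$. Otherwise, by (5), it does so just after $v_1$ crosses zero. Thus $E$ is exactly the set of points whose trajectories enter $\bigcup_j\sigma^j(\operatorname{int}G)$. In particular, *$E$ is open*.

For each integer $k$, the set $\{v_1>k,\ z>0\}$ is open and forward invariant. By compactness,
$$v_1(t)\to+\infty\quad\text{uniformly on compact subsets of }E.\tag{6}$$

Let $U=\{v:(v,1)\in E\}$, and take a Jordan curve in $U$. By (6), for each $k$ its image at late times lies in the half-plane $v_1>k$. The flow between planes $z=\text{const}$ is a homeomorphism, so the image of the enclosed disc lies in the same half-plane. The disc is therefore contained in $U$. Hence each component of $U$ is simply connected, and so is diffeomorphic to $\mathbb R^2$.

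If $p>2$, append $\dot v_3=\dots=\dot v_p=0$ to (4). Call the state space $\mathcal O=\mathbb R^{p+1}$, and keep the names $E$ and $U$. The components $U_i$ of $U$ are at most countably many, and each is diffeomorphic to $\mathbb R^p$. The sets
$$E_i=\{\psi_t(v,1):v\in U_i,\ t\in\mathbb R\}$$
are open and partition $E$.

For each $i$ there is a diffeomorphism $\kappa_i:\mathbb R^p\to U_i$ such that
$$\min_{|\zeta|\le\exp t}\ v_1\big(\psi_t(\kappa_i(\zeta),1)\big)\to+\infty\qquad(t\to\infty).\tag{7}$$
To construct it, start with any diffeomorphism $\kappa:\mathbb R^p\to U_i$. By (6), there are times $T_j\uparrow\infty$ such that $v_1(\psi_t(\kappa(\zeta),1))>j$ whenever $|\zeta|\le j$ and $t\ge T_j$. Choose a radial diffeomorphism $r$ of $\mathbb R^p$ with $|r(\zeta)|\le j$ whenever $|\zeta|\le\exp T_{j+1}$, for every $j\ge1$. Then $\kappa_i=\kappa\circ r$ satisfies (7).

### III. Attaching the target

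For each $i$, take a copy $\mathcal C_i$ of $\mathbb R^p\times\mathbb R$ with the dynamics
$$\dot\xi=\big(1-b(z|\xi|^2)\big)\alpha(\xi),\qquad\dot z=-z,\tag{8}$$
and denote its flow by $\Psi_t$. On $z=0$ this is the target. In general, $\xi$ follows a forward target trajectory at reduced speed, so all forward trajectories of (8) are bounded.

The variable $\xi$ does not move where $z|\xi|^2\ge1$. Hence (8) is complete in both time directions on $z>0$. Also, for $t\ge0$,
$$|\zeta|>\exp t\quad\Longrightarrow\quad\Psi_t(\zeta,1)=(\zeta,\exp(-t)).\tag{9}$$

Define a diffeomorphism $\Gamma_i:\mathcal C_i\cap\{z>0\}\to E_i$ by
$$\Gamma_i\big(\Psi_t(\zeta,1)\big)=\psi_t(\kappa_i(\zeta),1),\qquad t\in\mathbb R.$$
It preserves $z$ and conjugates the two vector fields. Glue each $\mathcal C_i$ to $\mathcal O$ by $\Gamma_i$, and call the result $N$.

To see that $N$ is Hausdorff, note first that distinct $\mathcal C_i$ are disjoint open subsets of $N$. It remains to check that the graph of $\Gamma_i$ is closed in $\mathcal C_i\times\mathcal O$. Only sequences
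$$\Psi_{t_j}(\zeta_j,1)\to(\xi,0)$$
need attention. For these, $t_j\to\infty$, and (9) gives $|\zeta_j|\le\exp t_j$ for large $j$. By (7), their images have no limit in $\mathcal O$. So the graph is closed.

Thus $N$ is a smooth manifold with a countable atlas. It carries a vector field $F$ and a submersion $z$ with $\dot z=-z$.

The set $N_+=\{z\ge0\}$ is a manifold with boundary whose interior is $\mathbb R^p\times(0,\infty)$. The manifold $N$ is $N_+$ with the external collar $\partial N_+\times(-\infty,0]$ attached. By the collar neighbourhood theorem [13], a manifold with such a collar attached is diffeomorphic to its interior. We may therefore identify $N$ with $\mathbb R^{p+1}$.

### IV. Verification of the hypotheses

Every trajectory lies in some $\mathcal C_i$ or in $\mathcal O\setminus E$. In either case its forward part has compact closure in that chart, and hence in $N$. So all trajectories are bounded.

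Let $\iota(\xi)=(\xi,0)\in\mathcal C_1$. The set $D=\mathcal C_1\cap\{z\le0\}$ is closed in $N$, since its complement is the union of the other charts. Choose a smooth $\chi:N\to[0,1]$ that is supported in $\mathcal C_1$ and equals $1$ near $D$. Put
$$\phi=\chi z+1-\chi,\qquad R=\nabla z,\qquad P=1.$$
Then $\phi^{-1}(0)=\iota(\mathbb R^p)=\mathcal M$, and $R=\nabla\phi$ near $\mathcal M$. Moreover, $\dot V=-2V$ because $\dot z=-z$. This proves (H1)–(H3).

A trajectory starting in the open set $\mathcal O\cap\{z<0\}$ stays in a compact subset of $\mathcal O$. Since $\mathcal O$ is disjoint from the closed set $\mathcal M$, the trajectory stays at a positive distance from $\mathcal M$.

Finally, if $n>p+1$, append $\dot y=-y$ with $y\in\mathbb R^{n-p-1}$. Replace $\phi$ by $(\phi,y)$ and $R$ by $\nabla(z,y)$. ∎

## Appendix B. Proof of Proposition 2

### I. Uniformly bounded systems

Let $K$ be a closed ball meeting $\mathcal M$, and put
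$$\Omega_K=\bigcap_{\tau\ge0}\overline{\bigcup_{t\ge\tau}\psi_t(K)}.$$
This is a nested intersection of compact connected sets. It is therefore compact and connected. It is also invariant, attracts $K$, and meets $\mathcal M$. By Lemma 1(b), $\Omega_K\subset e^{-1}(0)$.

At each point of $\mathcal M$, the matrix $\nabla e=HR$ has rank $n-p$. Near such a point, $e^{-1}(0)$ is a $p$-dimensional submanifold containing $\mathcal M$, so the two coincide locally. Hence $\Omega_K\cap\mathcal M$ is nonempty, open and closed in $\Omega_K$. It follows that $\Omega_K\subset\mathcal M$. Since $K$ can be arbitrarily large, this proves (a).

### II. The case $R=\nabla\phi$

Now $e=\dot\phi$, and Lemma 1(a) gives $\nabla e=A\nabla\phi$ everywhere. In any product chart $(s,w)$ with $w=\phi$, we therefore have
$$\dot w=\eta(w),\qquad A=\nabla\eta(w)$$
for some map $\eta$. In particular, $A$ is locally constant on the fibres of $\phi$. Since the variational flow preserves $\ker R$, each $\psi_t$, $t\ge0$, maps connected components of fibres into connected components of fibres.

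Fix $x$ and $y\in\Omega(x)$, and put $c=\phi(y)$. Along the bounded trajectory of $y$ we have $e=0$, so $\phi$ and $A$ are constant there. By (H3), all solutions of $\frac d{dt}(R\delta x)=A(y)R\delta x$ decay. Thus $A(y)$ is Hurwitz.

Take a product chart around $y=(s_0,c)$. Choose a small closed ellipsoid $B$ centred at $c$ that is forward invariant for $\dot w=\eta(w)$ and attracted to $c$. For $w\in B$, let $\Lambda(w)$ be the fibre component through $(s_0,w)$.

The trajectories from $\{s_0\}\times B$ remain in the chart for a common positive time. During that time,
$$\psi_t(\Lambda(w))\subset\Lambda(w(t)).$$
By iteration, this inclusion holds for all $t\ge0$. So $\phi\to c$ along every trajectory that enters a certain neighbourhood of $y$. This includes all trajectories starting near $x$.

The function $x\mapsto\lim_{t\to\infty}\phi(\psi_t(x))$ is thus well defined and locally constant. It vanishes on $\mathcal M$, so it vanishes everywhere. Hence $\Omega(x)\subset\mathcal M$ for all $x$, which proves (b).

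### III. Scalar targets

Bounded scalar trajectories converge to equilibria, so (E) holds. By Part I, it suffices to prove uniform boundedness.

Call a point *safe* if some neighbourhood of it has a bounded forward orbit. By compactness, it suffices to show that every point is safe. A point $x$ is safe whenever $\Omega(x)$ contains a safe point, so the following two steps complete the proof.

*Step 1: if $\Omega(x)$ contains no equilibrium, then $x$ is safe.* On $\Omega(x)$ we have $e=0$, so $F$ spans $\ker R$. There, $V$ is uniformly equivalent to the squared norm of the component of $\delta x$ normal to $F$.

By (H3), there is $\tau>0$ such that, for every $y\in\Omega(x)$, the linearised transition map between the normal hyperplanes at $y$ and $\psi_\tau(y)$ has norm at most $1/4$. By compactness and the implicit function theorem, the nonlinear transition maps are defined on normal discs of a common radius, with transit times in $(\tau/2,2\tau)$, and at least halve the distance to the centre.

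Iterating, all trajectories from these discs stay in one bounded set. Every point near $y$ meets the disc at $y$ after a short positive or negative time. Hence $y$ is safe, and so is $x$.

*Step 2: every equilibrium $q$ is safe.* Let $T$ be a unit vector field on $\mathbb R^n$ spanning $\ker R$. Take a small disc $\Sigma$ through $q$ transverse to $T$, with coordinates $w$ centred at $q$. Let $\Phi(s,w)$ be the point reached from $w$ by following $T$ for time $s$. Then $\Phi:\mathbb R\times\Sigma\to\mathbb R^n$ is a local diffeomorphism. By Lemma 1(a), $F$ lifts to
$$\dot s=h(s,w),\qquad\dot w=\eta(w),$$
where $\eta(0)=0$ and $\nabla\eta(0)$ is Hurwitz. Let $B$ be a sufficiently small forward invariant ellipsoid for $\eta$. There are three possibilities on $s>0$.

1. If $h(s_1,0)<0$ for some $s_1>0$, then $\{s_1\}\times B$ cannot be crossed from the left.

2. Suppose $h(\cdot,0)\ge0$ on $(0,\infty)$ and $h(s_1,0)=0$ for some $s_1>0$. Then $\partial_sh(s_1,0)=0$. The local stable manifold of $(s_1,0)$ is a graph over $B$ tangent to the vector field, and it cannot be crossed.

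3. Suppose $h(\cdot,0)>0$ on $(0,\infty)$. The trajectory of $y=\Phi(1,0)$ then has $e=0$ and $s(t)\to\infty$. Assume that $\Omega(y)$ contains an equilibrium $q'$. In the analogous coordinates at $q'$, the zero of the transverse dynamics is isolated. So near $q'$, the set $e^{-1}(0)$ is a short arc of the $T$-orbit of $q'$. The trajectory visits this arc at arbitrarily late times, so $q'=\Phi(s,0)$ for some $s>0$. This contradicts $h(s,0)>0$. By Step 1, $y$ is safe. Hence $\Phi(\{1\}\times B)$ has a bounded forward orbit for small $B$.

The same alternatives hold on $s<0$, with the direction reversed. A lifted trajectory starting near $(0,0)$ therefore either stays in a fixed compact cylinder, or reaches an end face whose image has a bounded forward orbit. So $q$ is safe, and (c) follows.

### IV. Stability of the equilibrium

Let $\xi_*$ be GAS, and put $x_*=\iota(\xi_*)$. A GAS equilibrium attracts compact sets uniformly, so $x_*$ is the only point of $\mathcal M$ with a bounded backward trajectory. Since $\Omega(x)\subset\mathcal M$ is compact and invariant, every trajectory converges to $x_*$.

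Near $x_*$ we can write $\dot\phi=C(x)\phi$, where $C(x_*)=A(x_*)$. Hence $\phi^\top P(x_*)\phi$ decays exponentially while the state remains in any sufficiently small ball around $x_*$.

Suppose $x_*$ were unstable. Then trajectories from points $x_j\to x_*$ would first reach the boundary of one such ball at times $t_j\to\infty$. A limit $y\ne x_*$ of these boundary points would have its entire backward trajectory in the ball. The exponential decay forces $\phi(y)=0$, which contradicts the first paragraph. ∎

## Appendix C. Proof of Proposition 3

### I. No period annulus implies attractivity

By Proposition 2(a), it suffices to show that a zero of the first integral $\Delta=(\det H\circ\iota)^2$ produces a period annulus.

The invariant set $\Delta^{-1}(0)$ contains no equilibrium. If it is nonempty, the Poincaré–Bendixson theorem gives a periodic orbit in it. The closed disc $D$ bounded by this orbit is invariant and contains an equilibrium. Let $\delta>0$ be the minimum of $\Delta$ over the equilibria in $D$. Then $\Delta(D)\supset[0,\delta]$.

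By Sard's theorem, choose a regular value $c\in(0,\delta)$. For all $c'$ near $c$, the set $D\cap\Delta^{-1}(c')$ is a compact invariant one-dimensional manifold in the interior of $D$, without equilibria. It is therefore a union of periodic orbits. These sets fill a nonempty open set, which is a period annulus.

### II. A metric for which $H$ vanishes

Conversely, suppose that $\alpha$ has a period annulus. A closed planar orbit meets a transverse segment only once. So on a short transversal inside the annulus, the return map is the identity and the return time is smooth. This gives coordinates $(I,\theta)\in(-1,1)\times\mathbb R/\mathbb Z$ on a smaller annulus in which
$$\dot I=0,\qquad\dot\theta=\nu(I)>0.$$

Choose a smooth function $\gamma(I)$, supported near $0$, with
$$\gamma(0)=-1/\nu(0),\qquad\gamma'(0)\ne0,\qquad|\gamma|\le2/\nu(0).$$
Put
$$\mu=\gamma(I)\,d\theta,\qquad a(I)=1-\int_0^I\gamma(u)\nu'(u)\,du.$$
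If the support of $\gamma$ is small enough, then $a\ge1/2$. Extend $\mu$ to the plane by zero, and extend $a$ by a constant on each side of the annulus. Then $L_\alpha\mu=-da$.

On $\mathbb R^2\times\mathbb R$, define
$$F_0=(\alpha(\xi),-a(\xi)z),\qquad\phi=z,\qquad R=dz-z\mu.$$
Conditions (H1) and (H2) hold, and
$$L_{F_0}R=-a\,dz-z\,da+az\mu+z\,da=-aR.$$
The function $K_0:=RF_0$ equals $-z(a+\gamma\nu)$ over the annulus. It vanishes at the point $q$ with $(I,\theta,z)=(0,0,1)$.

### III. Creating a sink

Since $\gamma'(0)\neq0$, the functions
$$\theta,\qquad y=z\gamma(I)-\gamma(0),\qquad w=z-1-\gamma(0)\theta$$
are coordinates centred at $q$. In them, $R=dw-y\,d\theta$.

For a function $K$, let $X_K$ be the vector field
$$\dot\theta=-K_y,\qquad\dot y=K_\theta+yK_w,\qquad\dot w=K-yK_y.\tag{10}$$
By Cartan's formula, $X_K$ is the unique vector field $X$ such that $RX=K$ and $L_XR$ is a multiple of $R$. The multiplier is $K_w$. In particular, $F_0=X_{K_0}$ and $\partial_wK_0=-a$.

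Fix a cutoff function $\chi$ with small support that equals $1$ near $0$. For small $\varepsilon>0$, set
$$K_1=\chi(w)\,\chi(\theta/\varepsilon)\,\chi(y/\varepsilon)\,\Big[\tfrac12\theta y-K_0(\theta,y,0)\Big],\qquad F=F_0+X_{K_1}.$$
The perturbation is supported near $q$, so (H1) and (H2) still hold.

Since $K_0(q)=0$, the bracket is $O(\varepsilon)$ on the support. It does not depend on $w$, so $\partial_wK_1=O(\varepsilon)$. With $P=1$ and $\varepsilon$ small,
$$\dot V=2(-a+\partial_wK_1)V\le-\tfrac12V.$$

Near $q$ we have $K_0+K_1=\frac12\theta y-w\,k(\theta,y,w)$, where $k$ is smooth and $k(0)=a(0)=1$. By (10), $q$ is an equilibrium of $F$. Its Jacobian is triangular, with diagonal entries $-\frac12,-\frac12,-1$. So $q\notin\mathcal M$ is exponentially stable.

It remains to check uniform boundedness. The perturbation is supported in the interior of $\mathcal A\times[0,2]$, for a compact annulus $\mathcal A$ bounded by periodic orbits. The set $\partial\mathcal A\times\mathbb R$ is invariant. Hence $\xi$ either remains in $\mathcal A$ or follows the uniformly bounded target. Finally, $|z|$ decreases whenever $|z|\ge2$. Thus $F$ is uniformly bounded. ∎
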